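# Base Station-Assisted Cooperative Regeneration with Finite Caches: The Functional Trade-off and Bounds for Exact Repair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cell of $n$ storage nodes, any $k$ of which recover a file. Batches of $t$ lost nodes are regenerated cooperatively from $d\ge k$ local helpers and a hierarchy of base stations with nested caches. Arslan, Pourmandi and Haytaoglu gave formulas for the two end points of the trade-off between bandwidth cost and storage, and conjectured that the whole curve has a closed form. For functional repair, we determine the capacity for all bandwidths and cache sizes. When every station can cache the whole file, this gives the entire curve in closed form and improves the end-point formulas for sufficiently expensive prescribed downloads. For exact repair, we give explicit linear codes and a converse that also covers nonlinear codes. Together they determine the least download per helper to within $4\alpha/(d+t)$ for all cache sizes, where $\alpha$ is the node size. In particular, for one station, we find the least cache needed for exact repair at the minimum storage point in the limit $k\to\infty$, with $d-k$, $t$ and the download ratio fixed.

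## I. Introduction

A cell that keeps a file of $F$ symbols on mobile devices must replace the content of devices that leave. Regenerating codes [3] trade the storage $\alpha$ per node against repair traffic. In cooperative repair [4], [5], each of $t$ newcomers downloads $\beta$ symbols from each of $d$ helpers and $\beta'$ symbols from every other newcomer. Repair is *exact* if the lost contents are restored, and *functional* if only recoverability of the file is maintained.

Arslan, Pourmandi and Haytaoglu [1] added $M$ base stations (BSs). Station $l$ sends each newcomer $r_l\beta$ symbols at unit cost $w_l$. Put
$$d'=d+\sum_l r_l,\qquad D=d+\sum_l w_lr_l .$$
For given $r_1,\dots,r_M$, their main result [1, Theorem 3.1] states that the repair costs at the minimum storage point (BS-MSCR) and the minimum bandwidth cost point (BS-MBCCR) are
$$\gamma_{\rm MS}=\frac{F(D+t-1)}{k(d'+t-k)},\qquad \gamma_{\rm MB}=\frac{F(2D+t-1)}{k(2d'+t-k)}. \tag{1}$$
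These values come from a cut bound in which the cache sizes play no role. The paper conjectures a closed form for the rest of the curve. It constructs exact codes at the first point for $d=k$ and $r_l\in\{0,1\}$, and leaves other parameters open.

We strengthen this theorem in three ways, assuming $k\le d\le n-t$ and nested caches throughout.

1. Theorem 3.1 gives the functional-repair capacity for arbitrary bandwidths and cache sizes.
2. Theorem 3.2 gives the whole functional curve when the caches can hold the file. Corollary 3.1 says precisely when the costs in (1) can be lowered for the given $r_l$.
3. Theorem 5.1 determines the least $\beta$ for exact repair to within $4\alpha/(d+t)$, for any number of stations and any cache sizes. The relative gap is small when $\alpha/\beta\ll d$. Both points in (1) are attained by exact codes for all parameters, with the caches stated in Corollary 3.2 and Proposition 4.1.

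The functional curve without stations is due to Shum and Hu [5], and two of our three families of points extend theirs. A later conference version [2] of [1], whose text we have not consulted, announces closed-form expressions and may overlap with Theorem 3.2. Reliable auxiliary helpers were studied in [6], [7]. Our field-size argument follows the inductive idea of Wu [8] and of [5].

Without stations, exact cooperative codes are known at both end points [9]–[11]. For single failures, Tian recently determined the exact-repair trade-off for all codes with $d=k$ [16] and for linear codes in general [17]. Our construction combines Ye's repair scheme [11] with subset-indexed checks modeled on layered and determinant codes [12], [13]. Our converse uses Tian's conditional-copy step [16], which builds on the linear arguments of [14], [15]. We extend that step to groups of failures and reveal the caches one after another between rounds.

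Section II presents two examples and the model. Section III treats functional repair. Section IV gives the code construction, and Section V the exact-repair bounds. Section VI concludes.

## II. Motivation and System Model

### A. Motivating Examples

*A small cache can suffice.* Let $t=1$ and $d=k$. Store $n$ codewords of an $[n,k]$ MDS code, with node $i$ holding symbol $y_i(u)$ of codeword $u$. The station caches the single symbol $\sum_i y_i(i)$. Newcomer $j$ decodes all codewords $u\ne j$ from $k$ helpers, and then extracts $y_j(j)$ from the cached sum. This attains the BS-MSCR point with $r_1=1/(n-1)$. Assigning a whole codeword to the station, as in [1], would take $k$ cached symbols.

*The costs in (1) need not be minimal.* Let $k=d=2$, $t=3$, $M=1$, $r_1=1$ and $w_1=5$. Store nine codewords of an $[n,2]$ MDS code, so that $F=18$ and $\alpha=F/k$. Each newcomer decodes two codewords from its helpers and a third from the station. It then sends three symbols to each other newcomer. The cost is $4+5\cdot2+6=20$, whereas (1) gives $\gamma_{\rm MS}=81/4$ and $\gamma_{\rm MB}=144/7$.

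### B. System Model and Information Flow Diagram

The file consists of $F>0$ independent uniform symbols. Each node stores $\alpha$ symbols, and any $k$ current nodes must determine the file. Station $l$ holds a fixed function $Z_l$ of the file, of size $F_l$. As in the diagram of [1], the caches are nested: $Z_l$ is a function of $Z_{l+1}$, and $F_1\le\dots\le F_M$. We let $Z_0$ be constant and $F_0=0$. The caches are *full* if $F_l\ge F$ for all $l\ge 1$.

At each stage any $t$ nodes may fail, and each newcomer may be assigned any $d$ survivors as helpers. It receives $\beta$ symbols from each helper and $\beta''_l=r_l\beta$ symbols from station $l$. From these it computes $\beta'$ symbols for each other newcomer. It then stores $\alpha$ symbols. A code must support arbitrarily many stages.

A parameter tuple is *achievable* if it is a limit of positive multiples of parameter tuples of codes. It is *exactly achievable* if those codes can be chosen with exact repair. We write
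$$s=d-k+t,\qquad z_m=\sum_{l>m}\beta''_l\quad(0\le m\le M),\qquad x^+=\max\{x,0\}.$$

In the flow diagram, the source feeds a chain $BS_M\to\dots\to BS_1$, where the edge entering $BS_l$ has capacity $F_l$. The source also feeds the Out vertex of each initial node with capacity $\alpha$. A newcomer has vertices In, Mid and Out, with the following edges:

- from each helper's Out to its In, of capacity $\beta$, and from $BS_l$ to its In, of capacity $\beta''_l$;
- from its In to its own Mid, of infinite capacity, and to the other Mid vertices of its stage, of capacity $\beta'$;
- from its Mid to its Out, of capacity $\alpha$.

A data collector is joined to $k$ current Out vertices by infinite edges.

### C. Optimization Problem

With weights $1\le w_1\le\dots\le w_M$, the cost per newcomer is
$$d\beta+(t-1)\beta'+\sum_l w_l\beta''_l .$$
For given $F$, the *trade-off region* consists of the pairs $(\gamma,\alpha)$ such that some achievable tuple has storage $\alpha$ and cost at most $\gamma$. We consider both prescribed ratios $r_l$ and ratios chosen freely subject to the link constraints $0\le r_l\le b_l$. We do not impose the auxiliary bounds $\beta,\beta'\le F/d$ of [1]. Both examples above satisfy them.

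## III. The Functional Trade-off and Its Operating Points

Let $K=t\lceil k/t\rceil$ and $\psi_g=\lfloor g/t\rfloor t^2+(g-t\lfloor g/t\rfloor)^2$. For $z\ge0$ define
$$V(u,g)=u\alpha+g\Big(\big(d-u-\tfrac g2\big)\beta+z+t\beta'\Big)+\min\Big\{g\big(\tfrac\beta2-\beta'\big),\ \psi_g\big(\tfrac\beta2-\beta'\big)\Big\},$$
$$\Omega=K\Big(\big(d-\tfrac{K-t}2\big)\beta+z\Big),\qquad C(z)=\min\Big\{\Omega,\ \min_{0\le g\le k}V(k-g,g)\Big\}.$$
The bound used in [1] is $F\le\min_gV(k-g,g)$ with $z=z_0$. The additional term $\Omega$ comes from a cut that may enclose more than $k$ nodes.

To describe all cuts, put
$$\kappa(p,u)=u\big((d-p)\beta+z\big)+u(t-u)\beta' .$$
Consider integers $0\le u_0\le k$ and $1\le u_1,\dots,u_J\le t$, with partial sums $p_j=u_0+\dots+u_{j-1}$. Call the sequence *admissible* if $p_j<k$ for $1\le j\le J$ and its total $p_{J+1}$ is at least $k$. Its *value* is $u_0\alpha+\sum_{j=1}^J\kappa(p_j,u_j)$.

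**Lemma 3.1.** *The least value of an admissible sequence is $C(z)$. If $\beta'\le\beta$, the term $\Omega$ can be omitted.*

*Proof.* With $g=\sum_{j\ge1}u_j$, the value equals
$$u_0\alpha+g\Big(\big(d-u_0-\tfrac g2\big)\beta+z+t\beta'\Big)+\big(\tfrac\beta2-\beta'\big)\sum_{j\ge1}u_j^2 .$$
The extreme values of $\sum u_j^2$ are $g$ and $\psi_g$. Hence the value is at least $V(u_0,g)$, and the minimum over sequences of total $k$ is $\min_gV(k-g,g)$. Also, $\Omega$ is the value of $(0,t,\dots,t)$.

It remains to bound sequences of total greater than $k$. Since $\kappa(p,\cdot)$ is concave, we may replace $u_J$ by one of $k-p_J$ and $t$ without increasing the value. If $\beta'\le\beta$, the first choice is at least as good, because for $u=k-p$,
$$\kappa(p,t)-\kappa(p,u)=(t-u)\big((d-k+u)\beta+z-u\beta'\big)\ge0 .$$

Now let $\beta'>\beta$ and $u_J=t$, so that $t\le g<k+t$. As $V$ is affine in $u$, it suffices to check $u=k+t-g$ and $u=(k-g)^+$. For $t\le g\le k+t$,
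$$V(k+t-g,g)=V(k+t-g,g-t)+t\big((d-k)\beta+z\big)\ge C(z). \tag{2}$$
The case $u=k-g\ge0$ is immediate. Finally, $V(0,g)$ is concave in $g$ between consecutive multiples of $t$, with second derivative $-2\beta'$. For $k<g<k+t$ it is therefore at least the least of $V(0,k)$, $V(0,K)=\Omega$ and $V(0,k+t)$. The last of these is covered by (2). ∎

**Theorem 3.1.** *A tuple is achievable under functional repair if and only if*
$$F\le\min_{0\le m\le M}\big\{F_m+C(z_m)\big\}. \tag{3}$$
*If its entries are integers satisfying (3), a linear code exists over every finite field with more than $(M+3)F(F+1)^{n+M}$ elements.*

*Proof.* *Necessity.* Fix $m$ and an admissible sequence. Select $u_0$ initial nodes. At stage $j$, let $t$ unselected nodes fail, include all $p_j$ selected nodes in every helper set, and select $u_j$ of the newcomers. Attach a collector to $k$ selected nodes.

Put the collector, the vertices of all selected nodes, and $BS_1,\dots,BS_m$ on the sink side. The capacity of this cut is $F_m$ plus the value of the sequence at $z=z_m$. The cut-set bound and Lemma 3.1 give (3).

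*There is no smaller cut.* Take a finite cut in any flow diagram. Let $m$ be the largest index of a station on the sink side, or $0$ if there is none. The chain contributes at least $F_m$, and all stations above $m$ are on the source side.

Set $z=z_m$. Define $\Theta(p)=0$ for $p\ge k$, and $\Theta(p)=\min_{1\le u\le t}\{\kappa(p,u)+\Theta(p+u)\}$ otherwise. Backward induction shows that $\Theta$ is nonincreasing. By Lemma 3.1, $u\alpha+\Theta(u)\ge C(z)$ for every integer $u\ge0$.

At least $k$ Out vertices lie on the sink side. Let $u_0$ count those whose entering edge is cut. Each of the others has its Mid and In on the sink side. Let $u_1,u_2,\dots$ count them in the successive stages where they occur, stopping once the total, including $u_0$, reaches $k$.

In the $j$th such stage, each newcomer has at most $p_j$ helpers on the sink side. Suppose $v\in[u_j,t]$ of the In vertices of this stage lie there. The cut edges entering its In and Mid vertices then have capacity at least
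$$v\big((d-p_j)\beta+z\big)+u_j(t-v)\beta'\ \ge\ \min\{\kappa(p_j,u_j),\kappa(p_j,t)\}\ \ge\ \Theta(p_j)-\Theta(p_{j+1}).$$
The first inequality holds because the left side is affine in $v$. The second uses the monotonicity of $\Theta$. Summing, the cut is at least $F_m+u_0\alpha+\Theta(u_0)\ge F_m+C(z_m)$.

*Sufficiency.* By scaling and approximation we may assume integer parameters. Call the stations and the current Out vertices *terminals*. A vector $h$ of nonnegative integers on the terminals, with sum $F$, is *routable* if there are $F$ paths from the source that respect the capacities, with $h_v$ of them ending at $v$. Each terminal has one entering edge, so $h_v$ is at most its storage.

We maintain the following invariant: for every routable $h$, the first $h_v$ symbols of the terminals $v$ together form a basis of the linear forms on the file. By (3) and the max-flow min-cut theorem, any $k$ current nodes support a routable vector. The invariant therefore implies recovery.

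Consider one repair stage, and treat its coding coefficients as indeterminates. For a vector $h$ routable after this stage, the relevant determinant is a polynomial of degree at most $3F$. Truncate each of its paths at the last old vertex. This gives a vector $h'$ routable before the stage, with $h'_v\ge h_v$ at surviving terminals and $h'_v=0$ at failed ones. Forward symbols $h_v+1,\dots,h'_v$ of each surviving terminal, uncoded, along the removed parts of the paths, and store them first at their destinations. This choice gives the determinant for $h'$ up to sign, so the polynomial is nonzero.

There are at most $(F+1)^{n+M}$ vectors $h$. The product of their determinants has degree less than the field size, so some choice of coefficients keeps all of them nonzero. The initial placement is handled in the same way. Each path then carries a distinct file symbol, and each determinant has degree at most $(M+1)F$. ∎

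For arbitrary caches, (3) expresses the trade-off as a linear program with $O((M+1)k)$ constraints. For full caches it reduces to $F\le C(z_0)$, which we now solve.

Let $q=k\bmod t$, $\alpha_j=d'-k+j+\frac{t-1}2$ and $\alpha'_j=d'-k+jt$. If $q\ne0$, let $\theta^*=1+(d'-k)/q$. Define the following triples of cost, storage and file size:
$$\begin{aligned}
A_j&=\Big(D+\tfrac{t-1}2,\ \ \alpha_j,\ \ k\alpha_j-\tbinom j2\Big), &&1\le j\le k,\\
B_j&=\Big(D+t-1,\ \ \alpha'_j,\ \ k\alpha'_j-t^2\tbinom j2\Big), &&1\le j\le K/t,\\
E&=\Big(D+(t-1)\theta^*,\ \ d'+(t-q)\theta^*,\ \ K\big(d'-\tfrac{K-t}2\big)\Big), &&\text{only if } q\ne0 .
\end{aligned}$$
Let $\mathcal P(\mathbf r)$ be the set of points $(F\gamma^\circ/F^\circ,\,F\alpha^\circ/F^\circ)$, where $(\gamma^\circ,\alpha^\circ,F^\circ)$ runs over these triples.

**Theorem 3.2.** *Assume full caches and functional repair.*

*(a) For prescribed $\mathbf r$, the trade-off region is $\operatorname{conv}\mathcal P(\mathbf r)+\mathbb R_{\ge0}^2$.*

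*(b) If $\mathbf r$ is free subject to $0\le r_l\le b_l$, the region is*
$$\operatorname{conv}\bigcup_{\rho=0}^M\mathcal P(b_1,\dots,b_\rho,0,\dots,0)+\mathbb R_{\ge0}^2 .$$

*Proof.* Both regions are convex and upward closed, since $C$ is concave and nondecreasing and the other constraints are linear.

For (a), we show that the listed triples are achievable and that every achievable triple is *dominated* by a nonnegative combination of them. This means that the combination has no more cost, no more storage and no smaller file. Since $F\le\Omega$, we have $\beta>0$. Normalize $\beta=1$ and write $\theta=\beta'$.

*Case $\theta<1/2$.* Here $C=\sum_{p=0}^{k-1}\min\{\alpha,(d'-p)\beta+(t-1)\beta'\}$. Increase $\beta'$, keeping $d'\beta+(t-1)\beta'$ fixed, until $\beta'=\beta/2$. This does not increase $\beta$, so no summand decreases. The cost does not increase, because $D\ge d'$. After renormalizing, we may thus assume $\theta\ge1/2$.

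*Case $1/2\le\theta\le1$.* The term $\Omega$ can be omitted. We have $V(k-g,g)=(k-g)\alpha+\sum_{i\le g}\lambda_i(\theta)$, where $\lambda_g$ is affine in $\theta$ and
$$\lambda_g(\tfrac12)=\alpha_g,\qquad \lambda_g(1)=\alpha'_{\lceil g/t\rceil}.$$
Both sequences are nondecreasing in $g$, hence so is $\lambda_g(\theta)$. Therefore
$$C=\sum_{g=1}^k\min\{\alpha,\lambda_g(\theta)\}. \tag{4}$$

*Case $\theta\ge1$.* Between consecutive multiples of $t$, the function $g\mapsto V(k-g,g)$ has second derivative $2(1-\theta)\le0$. So only $g=0,t,\dots,k-q$ and $g=k$ matter. The terms with $t\mid g$ do not depend on $\theta$, and neither does $\Omega$. If $q=0$, we may thus lower $\theta$ to $1$.

If $q\ne0$, direct calculation gives
$$\Omega-V(0,k)=q(t-q)(\theta^*-\theta),$$
so we may assume $\theta\le\theta^*$. Then (4) holds again, with $\lambda_g(\theta)=\lambda_g(1)$ for $g\le k-q$ and $\lambda_g(\theta)=d'+(t-q)\theta$ for $g>k-q$.

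By (4), $C$ is piecewise linear in $\alpha$ with breakpoints $\lambda_j(\theta)$. It vanishes at $\alpha=0$ and is constant beyond $\lambda_k(\theta)$. Every achievable triple is therefore dominated by a nonnegative combination of the achievable triples
$$\Big(D+(t-1)\theta,\ \ \lambda_j(\theta),\ \ \sum_{g\le j}\lambda_g(\theta)+(k-j)\lambda_j(\theta)\Big).$$
These are affine in $\theta$ on $[\frac12,1]$ and on $[1,\theta^*]$. At $\theta=\frac12$ they are the $A_j$, and at $\theta=1$ they are the $B_j$. At $\theta=\theta^*$ they equal $E$ if $j>k-q$, and are dominated by some $B_i$ otherwise. This proves (a).

For (b), fix $\sum_lr_l$. Then $D$ is least when the links are filled in order of weight. The resulting pair $(d',D)$ is a convex combination of the pairs for two consecutive values of $\rho$. Every listed triple is affine in $(d',D)$, so (b) follows from (a). ∎

**Corollary 3.1.** *Assume full caches, functional repair and prescribed $\mathbf r$. If*
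$$q(t-q)(2D+t-1)\le(t-1)k(2d'+t-k), \tag{5}$$
*both costs in (1) are optimal. Otherwise the minimum cost is*
$$\frac{F\big(D+(t-1)\theta^*\big)}{K\big(d'-(K-t)/2\big)}<\gamma_{\rm MB}. \tag{6}$$
*In that case the least cost at $\alpha=F/k$ is $\gamma_{\rm MS}$ if $k>t$. If $k<t$, it is the left side of (6), which is then less than $\gamma_{\rm MS}$.*

*Proof.* The minimum cost is attained at $A_k$, $B_{K/t}$ or $E$. Their costs per file symbol are the values at $\theta=\frac12,1,\theta^*$ of
$$\frac{D+(t-1)\theta}{k(2d'+t-k)/2+q(t-q)(\theta-\frac12)} .$$
This function is nondecreasing if (5) holds, and strictly decreasing otherwise.

The triples with $F^\circ=k\alpha^\circ$ are $A_1$, $B_1$ and, if $k<t$, also $E$. Since $D\ge d'-k+1$, the triple $B_1$ is no more costly per file symbol than $A_1$. If $k<t$, then $B_1=B_{K/t}$, and the comparison above applies. ∎

We next find the caches needed at the two points of [1]. These points correspond to the tuples
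$$\begin{aligned}
\text{BS-MSCR:}\quad&\beta'=\beta, &&\alpha=s\beta+z_0, &&F=k\alpha;\\
\text{BS-MBCCR:}\quad&\beta'=\beta/2, &&\alpha=d\beta+(t-1)\beta'+z_0, &&F=k(2d+t-k)\beta'+kz_0 .
\end{aligned}$$

**Corollary 3.2.** *The BS-MSCR tuple is achievable under functional repair if and only if, for every $m$,*
$$F_m\ge\sum_{g=1}^k\Big(z_0-z_m-t\big(\lceil g/t\rceil-1\big)\beta\Big)^+. \tag{7}$$
*The BS-MBCCR tuple is achievable if and only if $F_m\ge k(z_0-z_m)$ for every $m$, and it is then exactly achievable.*

*Proof.* Evaluate $C(z_m)$ by (4), with $d+z_m/\beta$ in place of $d'$, and substitute in (3). This gives both conditions.

For the last claim we use the codes of Wang and Zhang [9]. For all $k\le d\le n-t$, they provide exact cooperative repair without stations, with $\beta=2$, $\beta'=1$, $\alpha=2d+t-1$ and $F=k(2d+t-k)$. Take $\beta/2$ copies. For each $l$, add $\beta''_l$ codewords of an $[n,k]$ MDS code, cached at stations $l,\dots,M$ and repaired directly by station $l$. ∎

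## IV. An Explicit Construction for Exact BS-MSCR Codes with Small Caches

The following construction extends the first example of Section II-A to all $d$, $t$ and rational download ratios.

**Proposition 4.1.** *Let $\sigma\ge s$ be rational. Over any finite field with at least $n(d-k+1)$ elements, there is an explicit linear code with $\alpha=\sigma\beta$ and $F=k\alpha$, together with a list of linear forms called checks, such that the following hold with $z=\alpha-s\beta$.*

1. *Any $k$ nodes determine the file.*
2. *There are at most $\sigma z$ checks.*
3. *Any $t$ nodes are repaired exactly with $\beta'=\beta$, provided each newcomer also receives $z$ specified sums of checks.*

*In particular, the BS-MSCR tuple is exactly achievable if $F_m\ge(\alpha/\beta)(z_0-z_m)$ for all $m$.*

*Proof.* *The code.* Put $\eta=d-k+1$. Choose integers $N\ge\binom nt$ and $1\le\mu\le N$ with $sN/\mu=\sigma$. Take $N$ *positions*, consisting of all $t$-subsets $T=\{T(1)<\dots<T(t)\}$ of $[n]$ and $N-\binom nt$ dummy positions. Take $s$ *letters* $1,\dots,t,c_1,\dots,c_{\eta-1}$, and a blank $*$.

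A *word* assigns a letter or a blank to each position. Its *weight* is the number of non-blank positions. We write $u[T\leftarrow x]$ for the result of setting position $T$ to $x$.

Choose distinct field elements $\xi_{i,b}$ for $i\in[n]$ and $b\in\mathbb Z_\eta$. Node $i$ stores a symbol $y_i(u,a)$ for every word $u$ of weight $\mu$ and every $a\in\mathbb Z_\eta^n$, subject to
$$\sum_{i=1}^n\xi_{i,a_i}^{\,\ell}\,y_i(u,a)=0,\qquad 0\le\ell<n-k. \tag{8}$$
For each $(u,a)$ this is an $[n,k]$ MDS code, which gives property 1. For every word $v$ of weight $\mu+1$ and every $a$, define the check
$$\chi(v,a)=\sum_{T:\ v_T\in[t]}y_{T(v_T)}\big(v[T\leftarrow *],a\big), \tag{9}$$
where dummy positions are left out of the sum.

Set
$$\alpha=\binom N\mu s^\mu\eta^n,\qquad \beta=\binom{N-1}{\mu-1}s^{\mu-1}\eta^n,\qquad z=\binom{N-1}{\mu}s^\mu\eta^n .$$
Then $\alpha=s\beta+z=\sigma\beta$. The number of checks is $\binom N{\mu+1}s^{\mu+1}\eta^n=\frac{sN}{\mu+1}z\le\sigma z$, which is property 2.

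Suppose now that $T$ fails, and consider the newcomer $j=T(h)$. Let $\mathbf e_j$ be the $j$th unit vector. For an array $f$ and a word $\omega$ on the positions other than $T$, put
$$(L_hf)(\omega,a)=f\big(\omega[T\leftarrow h],a\big)+\sum_{b=1}^{\eta-1}f\big(\omega[T\leftarrow c_b],a+b\mathbf e_j\big).$$

*Helpers.* Helper $i$ sends $(L_hy_i)(\omega,a)$ for all $\omega$ of weight $\mu-1$ and all $a$. These are $\beta$ symbols. Adding the corresponding $\eta$ instances of (8) gives, for $0\le\ell<n-k$,
$$\sum_{i\ne j}\xi_{i,a_i}^{\,\ell}(L_hy_i)(\omega,a)+\xi_{j,a_j}^{\,\ell}y_j\big(\omega[T\leftarrow h],a\big)+\sum_{b=1}^{\eta-1}\xi_{j,a_j+b}^{\,\ell}y_j\big(\omega[T\leftarrow c_b],a+b\mathbf e_j\big)=0 .$$
This is a nonsingular Vandermonde system in $(n-1-d)+\eta=n-k$ unknowns. Thus $j$ learns its own symbols with $u_T\in\{h,c_1,\dots,c_{\eta-1}\}$. It also knows $L_hy_i$ for every $i\in[n]$, including $i=j$.

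*Station.* The newcomer receives the $z$ symbols $(L_h\chi)(\omega,a)$ with $\omega$ of weight $\mu$. By (9),
$$(L_h\chi)(\omega,a)=y_j\big(\omega[T\leftarrow *],a\big)+\sum_{T'\ne T:\ \omega_{T'}\in[t]}\big(L_hy_{T'(\omega_{T'})}\big)\big(\omega[T'\leftarrow *],a\big).$$
Every term in the last sum is already known. So $j$ learns its symbols with $u_T=*$.

*Cooperation.* Each other newcomer $T(h')$ sends $j$ the $\beta$ symbols of $L_{h'}y_j$. Subtracting its known symbols with letters $c_b$, node $j$ obtains those with $u_T=h'$. All values of $u_T$ are now covered, which proves property 3.

For the last assertion, use independent copies of the code with $\sigma=\alpha/\beta$, and assign a fraction $\beta''_l/z_0$ of them to station $l$. Station $m$ caches the checks of the copies assigned to stations $1,\dots,m$. If $z_0=0$, there are no checks. ∎

## V. Bounds on the Exact-Repair Trade-off

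In this section $F\le k\alpha$, the caches $F_l$ and the amounts $\beta''_l$ are given, and we ask how small $\beta$ can be. Put $\nu=d+t$ and $\delta_m=k\alpha-F+F_m$. Define
$$I(\tau)=2\int_0^\tau\max_{0\le m\le M}\big[(1-sx)(\alpha-z_m)-(\tau-x)\delta_m\big]\,dx,\qquad \beta^*=\max_{0\le\tau\le1/s}I(\tau). \tag{10}$$
The quantity $\beta^*$ is continuous and homogeneous in the given parameters, and $0\le\beta^*\le\alpha/s$.

**Theorem 5.1.** *Let $k\le d\le n-t$ and $F\le k\alpha$, with nested caches of arbitrary sizes.*

*(a) Every tuple with $\beta,\beta'\ge\beta^*$ is exactly achievable by explicit linear codes, over any finite field with at least $n(d-k+1)$ elements.*

*(b) Every exactly achievable tuple, whatever its $\beta'$, satisfies*
$$\beta\ge\beta^*-\frac{4\alpha}{d+t}.$$

*Proof of (a).* By discarding spare bandwidth and approximating, we may assume that $\beta'=\beta>0$ and that all parameters are rational. We scale them whenever integers are needed. If $\alpha\le s\beta$, use Proposition 4.1 with $\sigma=s$, which has no checks. So let $e=\alpha-s\beta>0$, and put
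$$f(y)=\max_m\big[(1+sy)(e-z_m)-y\delta_m\big].$$
For $\tau<1/s$, the substitution $y=(\tau-x)/(1-s\tau)$ gives
$$I(\tau)=\beta+(1-s\tau)^2\Big(2\int_0^{\tau/(1-s\tau)}f(y)\,dy-\beta\Big).$$
Each line defining $f$ is positive precisely on an initial interval of $[0,\infty)$, possibly empty. The same is then true of $f$. Hence $\beta\ge\beta^*$ implies
$$2\int_0^\infty f(y)^+\,dy\le\beta. \tag{11}$$

Let $X_m=(e-z_m)^+$, so that $X_0\le\dots\le X_M=e$. Let $G:[0,e]\to\mathbb R$ be the lower convex envelope of $(0,0)$ and the points $(X_m,\delta_m)$. Cut $[0,e]$ at the $X_m$. Then $G$ is linear on each piece. Write $\varepsilon_i>0$ for the lengths of the pieces and $\sigma_i$ for the slopes. By convexity,
$$f(y)^+=\max_{0\le X\le e}\big[(1+sy)X-yG(X)\big]=\sum_i\varepsilon_i\big(1-y(\sigma_i-s)\big)^+ .$$
Thus (11) forces $\sigma_i>s$ for all $i$, and $\sum_i\varepsilon_i/(\sigma_i-s)\le\beta$.

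For piece $i$, take copies of the code of Proposition 4.1 with $\sigma=\sigma_i$ and total $z=\varepsilon_i$. They use bandwidth $\varepsilon_i/(\sigma_i-s)$ per local link and have at most $\sigma_i\varepsilon_i$ checks. Spend the remaining bandwidth on copies with $\sigma=s$. The direct sum has node size $s\beta+e=\alpha$ and dimension $k\alpha$.

List the checks piece by piece from left to right. Restrict to an $F$-dimensional subcode on which the first $\delta_0=k\alpha-F$ checks vanish. Let station $m$ cache the next $F_m$ checks, or as many as remain. These caches are nested.

The pieces in $[0,X_m]$ have at most $G(X_m)\le\delta_0+F_m$ checks, so station $m$ knows all their values. It serves the pieces in $[X_{m-1},X_m]$, which takes $X_m-X_{m-1}\le\beta''_m$ symbols per newcomer. The pieces in $[0,X_0]$ need no station, since all their checks vanish. ∎

Part (b) rests on the following inequality. For $t=1$, $d=k$ and $M=0$, it is Tian's bound [16].

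**Proposition 5.1.** *For integers $0\le J\le\nu/s$ and $0\le m_1\le\dots\le m_J\le M$, every exact-repair code satisfies*
$$t\beta\sum_{j\ge1}(\nu-jt)^+\ \ge\ \sum_{\ell=1}^J\Big[t\Big\lfloor\frac{\nu-\ell s}t\Big\rfloor(\alpha-z_{m_\ell})-(J+1-\ell)\delta_{m_\ell}\Big]. \tag{12}$$

*Proof.* Assume $J\ge1$, and measure entropy in symbols. Let $W=(W_1,\dots,W_\nu)$ be the contents of the first $\nu$ nodes, so that $H(W)=F$.

For $jt\le\nu$, let $T_j=\{(j-1)t+1,\dots,jt\}$. Consider the repair of $T_j$ with the other $d$ of these nodes as helpers. Let $S_{ij}$ be everything that helper $i$ sends. It is a function of $W_i$ with entropy at most $t\beta$.

We construct side information $Y_1,\dots,Y_{J+1}$, starting from $Y_1=Z_{m_1}$. In round $\ell$, given $(W,Y_\ell)$, draw $U_1,\dots,U_\nu$ independently, with $U_i$ following the conditional law of $W_{<i}$ given $(W_i,Y_\ell)$. Then
$$(U_i,W_i,Y_\ell)\ \text{ has the same law as }\ (W_{<i},W_i,Y_\ell). \tag{13}$$
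Set $Y_{\ell+1}=(Y_\ell,U,Z_{m_{\ell+1}})$, where $m_{J+1}=m_J$. Put $\Phi_0=\nu\alpha$ and $\Phi_\ell=H(W\mid Y_\ell)$. Within round $\ell$, write $h_i=H(W_i\mid W_{<i},Y_\ell)$. Then $\sum_ih_i=\Phi_\ell$, and (13) gives
$$H(W_i\mid Y_{\ell+1})\le h_i,\qquad H(S_{ij}\mid Y_{\ell+1})\le H(S_{ij}\mid W_{<i},Y_\ell). \tag{14}$$

*Step 1: the remaining entropy.* We have $\sum_iH(W_i\mid Y_\ell)\le\Phi_{\ell-1}$. This is clear for $\ell=1$, and follows from (14) for later rounds. Conditional independence and (13) give
$$I(W;U\mid Y_\ell)\le\sum_iI(W_i;U_i\mid Y_\ell)=\sum_i\big(H(W_i\mid Y_\ell)-h_i\big)\le\Phi_{\ell-1}-\Phi_\ell .$$
Since the caches are nested,
$$\Phi_\ell-\Phi_{\ell+1}\le\Phi_{\ell-1}-\Phi_\ell+H(Z_{m_{\ell+1}})-H(Z_{m_\ell}).$$
Also $\Phi_0-\Phi_1=\nu\alpha-F+H(Z_{m_1})$. By induction,
$$\Phi_{\ell-1}-\Phi_\ell\le\nu\alpha-F+H(Z_{m_\ell})\le s\alpha+\delta_{m_\ell},$$
and therefore
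$$\Phi_\ell\ge(\nu-\ell s)\alpha-\sum_{i=1}^\ell\delta_{m_i}. \tag{15}$$

*Step 2: each round reveals $s$ more nodes.* Suppose that $Y_\ell$ determines the last $(\ell-1)s$ nodes, as it trivially does for $\ell=1$. Together with the first $\nu-\ell s$ nodes these make $k$ nodes. So $h_i=0$ for $i>\nu-\ell s$, and by (14), $Y_{\ell+1}$ determines the last $\ell s$ nodes. The supposition thus holds in every round.

Let $\nu_\ell=t\lfloor(\nu-\ell s)/t\rfloor$. Using $h_i\le\alpha$ and (15), we obtain
$$\sum_{i\le\nu_\ell}h_i\ge\nu_\ell\alpha-\sum_{i=1}^\ell\delta_{m_i}. \tag{16}$$

*Step 3: the repair messages.* Put $R_j(Y)=\sum_{i>jt}H(S_{ij}\mid Y)$. We bound
$$H\big(W_{T_j},(S_{ij})_{i>jt}\ \big|\ W_{\le(j-1)t},Y_\ell\big)$$
in two ways. By the chain rule and (14), it is at least $\sum_{i\in T_j}h_i+R_j(Y_{\ell+1})$.

On the other hand, the conditioning determines the messages of the earlier helpers and of stations $1,\dots,m_\ell$. The other stations send $tz_{m_\ell}$ symbols in total. Since repair is exact, the entropy is at most $R_j(Y_\ell)+tz_{m_\ell}$. Hence
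$$R_j(Y_\ell)-R_j(Y_{\ell+1})\ge\sum_{i\in T_j}h_i-tz_{m_\ell}.$$

Use this bound for $jt\le\nu_\ell$. For the other $j$, use that the left side is nonnegative. With $R=\sum_jR_j$, inequality (16) gives
$$R(Y_\ell)-R(Y_{\ell+1})\ge\nu_\ell(\alpha-z_{m_\ell})-\sum_{i=1}^\ell\delta_{m_i}.$$
Sum over $\ell$. Since $R(Y_{J+1})\ge0$ and $R(Y_1)$ is at most the left side of (12), the proposition follows. ∎

*Proof of Theorem 5.1(b).* Fix $\tau\in[0,1/s]$, put $A=\nu\tau$, and define on $[0,A]$
$$\phi(u)=\max_m\big[(\nu-su)(\alpha-z_m)-(A-u)\delta_m\big].$$
This function is convex, $\phi(u)\le(\nu-su)\alpha$, and $\nu^2I(\tau)/2=\int_0^A\phi$. It suffices to prove
$$\int_0^A\phi\le\frac{\nu^2\beta}2+2\nu\alpha. \tag{17}$$
This is clear if $A<1$. Otherwise let $A_0=\lfloor A\rfloor$ and $J=A_0-1$.

For $1\le\ell\le J$, let $m_\ell$ be the largest index attaining $\phi(\ell)$. It is the largest maximizer of
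$$\frac{\nu-s\ell}{A-\ell}(\alpha-z_m)-\delta_m .$$
The fraction is nondecreasing in $\ell$ because $sA\le\nu$, and $\alpha-z_m$ is nondecreasing in $m$. Hence $m_1\le\dots\le m_J$, and (12) applies.

The left side of (12) is at most $\beta\int_0^\nu(\nu-x)\,dx=\nu^2\beta/2$. Since $z_m,\delta_m\ge0$ and $J+1\le A$, the $\ell$th term on the right is at least $\phi(\ell)-(t-1)\alpha$. As $t\le s$,
$$\sum_{\ell=1}^J\phi(\ell)\le\frac{\nu^2\beta}2+sA_0\alpha .$$
The trapezoidal rule overestimates the integral of a convex function. Apply it on $[0,A_0]$, and bound $\phi$ directly on $[A_0,A]$. This gives
$$\int_0^A\phi\le\sum_{\ell=1}^J\phi(\ell)+\frac{\nu\alpha}2+\frac32(\nu-sA_0)\alpha .$$
The last two inequalities imply (17). ∎

**Corollary 5.1.** *The following hold under exact repair.*

*(a) Fix $F\le k\alpha$ and the caches. Let $\Gamma$ be the minimum of $d\beta+(t-1)\beta^*+\sum_lw_l\beta''_l$ subject to $\beta\ge\beta^*$ and $0\le\beta''_l\le b_l\beta$. The least repair cost under the link constraints lies in $[\Gamma-5\alpha,\Gamma]$.*

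*(b) With full caches and $kz_0<F\le k\alpha$, the least $\beta$, for unrestricted $\beta'$, lies in $[\bar\beta-4\alpha/\nu,\ \bar\beta]$, where*
$$\bar\beta=\frac{(\alpha-z_0)^2}{s(\alpha-z_0)+k\alpha-F}.$$

*(c) For $M=1$ and $r_1=r$, the least cache $F_1^{\min}$ that supports the BS-MSCR tuple satisfies*
$$r-\frac{4(s+r)^2}{d+t}\le\frac{F_1^{\min}}\alpha\le r .$$
*Thus $F_1^{\min}/\beta\to r(s+r)$ as $k\to\infty$ with $d-k$, $t$ and $r$ fixed.*

*Proof.* (a) The cost $\Gamma$ is achievable by Theorem 5.1(a). Conversely, in any exactly achievable tuple replace $\beta$ by $\max\{\beta,\beta^*\}$ and $\beta'$ by $\beta^*$. The link constraints persist, and the cost rises by at most $4\alpha d/\nu+(t-1)\alpha/s\le5\alpha$.

(b) Keeping only $m=0$ in (10) gives $\beta^*\ge\bar\beta$. For the upper bound, let the stations repair $z_0$ MDS codewords directly. Store the rest of the file by Theorem 5.1(a) with no stations, node size $\alpha-z_0$ and file size $F-kz_0$. For that system, (10) equals $\bar\beta$.

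(c) The upper bound is Proposition 4.1. Keeping only $m=1$ in (10) gives $\beta^*\ge\alpha^2/(s\alpha+F_1)$. With $\alpha=(s+r)\beta$, Theorem 5.1(b) yields
$$s+\frac{F_1}\alpha\ge\frac{s+r}{1+4(s+r)/\nu}\ge s+r-\frac{4(s+r)^2}\nu .\qquad∎$$

For example, take $d=k\ge t$ and one station with $r=1$. The construction in [1] caches $k\beta$ symbols. Ours needs at most $(t+1)\beta$, which is asymptotically optimal for exact repair as $k\to\infty$ with $t$ fixed. By (7), functional repair needs precisely $t\beta$.

## VI. Conclusions and Future Work

We have determined the functional-repair capacity of BS-assisted cooperative storage with nested finite caches, and the whole trade-off curve for full caches. Under exact repair, we have located the least helper download to within $4\alpha/(d+t)$. At the BS-MBCCR point, exact and functional repair need the same caches. At the BS-MSCR point, exact repair can need strictly more.

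Several questions remain open. The additive gap in Theorem 5.1 is not small near the minimum bandwidth end or when $d-k+t$ is comparable to $d$, so the exact-repair curve for finite parameters is not settled here. The node size of our construction is at least exponential in $\binom nt$ for fixed $\sigma$, and reducing it would be necessary in practice. Caches that are not nested also lie outside our exact-repair converse.
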